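\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\cT}{\mathcal T}

\title{Discrete Minimizers of the $\ell^1$ Eikonal Loss in the Plane:\\
the Exponent $4/3$ and a Trade-off between Loss and Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The variational approach to the complexity of Partial Differential Equations (PDEs) minimizes a least-squares loss over polynomials and converts a small loss into a small error. No such conversion is available for the Eikonal loss, which is built on the $\ell^1$ norm of the gradient. We ask how small this loss can be in degree $n$, and how close its minimizers are to the distance function.

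We work in the plane, with zero data on a smooth Jordan curve that has finitely many axis-parallel tangents. The minimal loss lies between $cn^{-4/3}$ and $Cn^{-4/3}(\log n)^{2/3}$. Below the level $c/n$, a small loss forces a large error: the cube of the loss times the uniform error is at least $cn^{-4}$. Polynomial minimizers therefore have uniform error at least $c/(\log n)^2$, so that $N$ correct bits require a degree at least doubly exponential in $N$. For quadratic splines on the diagonal grid of width $1/n$ the logarithm disappears. The minimal loss then has exact order $n^{-4/3}$, and the minimizers stay a fixed distance away from the distance function.
\end{abstract}

\section{Introduction}

A least-squares method replaces a PDE by the minimization of its residual over a finite-dimensional space. Suarez Cardona, Boche and Kutyniok \cite{SBK} turn this procedure, with polynomial surrogates, into a tool for measuring the complexity of PDE solutions. Their upper bounds rest on a quadratic growth condition, under which the loss controls the error. Their nonlinear example is the Eikonal loss
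\begin{equation}\label{eq:loss}
\cL[u]=\bigl\|\,\|\nabla u\|_1-1\bigr\|_{L^2(\Omega)}^2+\|u|_S\|_{H^{1/2}(S)}^2,
\end{equation}
where $S$ is a hypersurface in a cube $\Omega$. For this loss they deduce a complexity blowup from the fact that the distance function $\phi$ to $S$ is not analytic.

That argument concerns the best polynomial approximations of $\phi$. It leaves open what happens to the polynomials that actually minimize \eqref{eq:loss}. The loss vanishes on many Lipschitz functions, but a polynomial of degree $n$ has to round off their creases, and rounding a crease over a width $1/n$ should cost about $1/n$. One might therefore expect a minimal loss of order $1/n$, and hope that the degree constraint selects a solution with few creases, such as $\phi$. This paper addresses the resulting question:
\begin{quote}
\emph{How small is the Eikonal loss on polynomials of degree $n$, and how well do its minimizers approximate the distance function?}
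\end{quote}

We treat $\Omega=(-1,1)^2$ and smooth Jordan curves $S$ with finitely many axis-parallel tangents. The minimal loss has order $n^{-4/3}$, up to a factor $(\log n)^{2/3}$, and it can only be reached by giving up accuracy. Indeed, every polynomial $p$ of large degree $n$ with $\cL[p]\le c/n$ satisfies
\[
\cL[p]^3\,\|p\pm\phi\|_{L^\infty}\ge c\,n^{-4}.
\]

The exponent has the following heuristic explanation. In the diagonal coordinates $s=(x+y)/2$, $t=(x-y)/2$, the equation reads $\max(|u_s|,|u_t|)=1$. A crease such as that of $s+|t|$ can be rounded at no cost. The crossing of two such creases, as in $|s|+|t|$, costs $n^{-2}$, and tilting a crease by an angle $h$ costs about $h^2/n$ per unit length. A network of creases with spacing $h$ can be matched to $S$ using tilts of order $h$. Its loss is about
\[
\frac hn+\frac1{n^2h^2},
\]
which is smallest for $h=n^{-1/3}$. The main work is to show that no other pattern does better.

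\section{Related Work}

It is well known that a vanishing Eikonal residual does not single out the viscosity solution. Esteve-Yag\"ue, Tsai and Osher \cite{ETO} discuss this in a recent study of least-squares methods. They also give a conservation law whose minimizing sequences converge to a non-solution. There the infimum of the loss is positive and is not attained. For \eqref{eq:loss} the infimum is zero and is attained at $\phi$, and our question is which functions the discretization prefers.

Convergent residual methods for Hamilton--Jacobi equations modify the functional. Guermond and Popov \cite{GP} minimize an $L^1$ residual together with a discrete entropy, and Bokanowski, Esteve-Yag\"ue and Tsai \cite{BET} minimize the residual of a monotone scheme.

Oscillating discrete minimizers are a classical theme for non-convex energies \cite{Chipot,Luskin}, and so are fractional scaling laws obtained by matching a construction with an ansatz-free lower bound \cite{KM}. In models with the Euclidean Eikonal constraint, a wall may be replaced by a cheaper pattern with point defects \cite{ADM,ARS,EV}. Our construction borrows this idea. For the system $|u_s|=|u_t|=1$, Champion and Croce \cite{CC} select solutions by the size of their singular sets and observe that the distance function need not be optimal.

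Rigidity of differentiable Eikonal solutions is usually proved by following characteristics in both directions; see \cite{CaCr,Ignat}, and \cite{LT} for uniformly convex norms. Lemma~\ref{lem:rect} adapts this idea to approximate solutions and to a norm with flat faces. To our knowledge, neither the decay exponent of the discrete minimum of \eqref{eq:loss} nor a lower bound on the error of its minimizers beyond the best approximation error has been obtained before.

\section{Contributions}

All results concern planar curves that satisfy Assumption~\ref{ass:S}, and all sufficiently large $n$.
\begin{itemize}
\item \textbf{Minimal loss}: Theorem~\ref{thm:min} places the minimum over polynomials of degree $n$ between $cn^{-4/3}$ and $Cn^{-4/3}(\log n)^{2/3}$. For quadratic splines on the diagonal grid it gives the exact order $n^{-4/3}$.
\item \textbf{Trade-off between loss and error}: Theorem~\ref{thm:trade} bounds the error of every surrogate with loss at most $c/n$ from below by a negative power of its loss.
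\item \textbf{Blowup caused by minimization}: By Corollary~\ref{cor:blow}, polynomial minimizers converge to the distance function at a logarithmic rate at best, and the spline minimizers do not converge to it.
\end{itemize}

\section{Variational Framework}

Let $\Omega=(-1,1)^2$, with coordinates $(x,y)$, and let $\cL$ be the loss \eqref{eq:loss}.

\begin{assumption}\label{ass:S}
The curve $S\subset\Omega$ is a smooth Jordan curve with interior $D$. Its tangent is parallel to the $x$-axis or the $y$-axis at only finitely many points, called \emph{turning points}.
\end{assumption}

Every analytic Jordan curve and every smooth strictly convex curve qualifies. We set
\[
\phi(z):=\min_{z'\in S}\|z-z'\|_\infty .
\]
In \cite{SBK} the distance is written with the $\ell^1$ norm. We use the dual norm, since this is the distance that solves $\|\nabla\phi\|_1=1$ almost everywhere. Errors are measured in $D$ and against both $\phi$ and $-\phi$, which covers the signed and the unsigned distance.

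From now on we use the coordinates $s=(x+y)/2$ and $t=(x-y)/2$. The words horizontal, vertical, rectangle and square refer to them unless stated otherwise. Put $\|z\|:=|s|+|t|$, so that $\Omega=\{\|z\|<1\}$, and let $\cE:=\{\pm e_s,\pm e_t\}$. Then
\[
|u_x|+|u_y|=H(\nabla u):=\max(|u_s|,|u_t|)=\max_{v\in\cE}\partial_vu .
\]

\begin{definition}
The space $\Pi_n$ consists of the polynomials of degree at most $n$ in each of $x$ and $y$. The space $\Sigma_n$ consists of the $C^1$ tensor-product quadratic splines in $(s,t)$ with knots $n^{-1}\mathbb Z$, restricted to $\Omega$. The \emph{surrogate space} $\cS_n$ is either of the two, and
\[
L_n:=\log n\quad\text{if }\cS_n=\Pi_n,\qquad L_n:=1\quad\text{if }\cS_n=\Sigma_n .
\]
\end{definition}

The loss is continuous and coercive on $\cS_n$, so minimizers exist. Our lower bounds track the following quantity.

\begin{definition}
The \emph{mixed difference} of $u$ on $R=[s_1,s_2]\times[t_1,t_2]$ is
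\[
\Box_Ru:=u(s_2,t_2)-u(s_2,t_1)-u(s_1,t_2)+u(s_1,t_1).
\]
\end{definition}

We fix a set $\Omega'=\{\|z\|<1-\epsilon_0\}$, with $\epsilon_0>0$, that contains $S$. Euclidean discs are denoted by $B(z,\varrho)$. The constants $c,C>0$ may depend on $S$ but not on $n$ or on the surrogate, and $n$ is always sufficiently large.

\section{Finite-Dimensional Approximations}

The surrogate spaces enter only through two lemmas, which are proved in Appendix~\ref{app:A}. The first provides an approximation that respects one-sided bounds on derivatives.

\begin{lemma}\label{lem:approx}
There are a radius $r=C_1L_n/n$, with $C_1\ge1$, and operators $\cT_n$ with values in $\cS_n$ such that the following holds. If $u$ is Lipschitz on $\mathbb R^2$ with $|u|+|\nabla u|\le M$, then $|\cT_nu-u|\le CMr$ on $\Omega$, and
\[
\partial_v\cT_nu(z)\ge\operatorname*{ess\,inf}_{B(z,\varrho)}\partial_vu-CM\epsilon_n(\varrho)
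\qquad(z\in\Omega,\ v\in\cE,\ 0<\varrho\le r).
\]
Here $\epsilon_n(\varrho):=\min\{1,(n\varrho)^{-3}\}$ for $\varrho<r$, and $\epsilon_n(r):=n^{-2}$.
\end{lemma}

The second converts a small loss into pointwise information. It makes no sharp claim when the gradient is near a corner of the square $\{H=1\}$.

\begin{lemma}\label{lem:inverse}
Let $0<\tau\le1/4$, $n^{-2}\le E\le1$, and $p\in\cS_n$ with $\cL[p]\le E$. There are a $C^1$ function $U$ and a continuous function $F>0$ on $\Omega'$ such that, with $C$ depending on $\tau$,
\begin{enumerate}
\item[(a)] $\int_{\Omega'}F^2\le CE$, and $F(z)\le125F(z')$ whenever $\|z-z'\|\le4/n$;
\item[(b)] $|U-p|\le C(1+F)/n$ and $H(\nabla U)\le1+F$;
\item[(c)] $|U_t|\le1-\tau$ implies $|U_s|>1-F$, and $|U_s|\le1-\tau$ implies $|U_t|>1-F$.
\end{enumerate}
\end{lemma}

For a closed rectangle $R=J\times I\subset\Omega'$ we define
\[
\mu(R):=\int_RF^2,\qquad \eta(R):=\int_J\max_{t\in I}F\,ds+\int_I\max_{s\in J}F\,dt .
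\]
Property (b) gives
\begin{equation}\label{eq:lip}
|U(z)-U(z')|\le\|z-z'\|+\eta(R)\qquad(z,z'\in R).
\end{equation}
Suppose that both sides of $R$ have length at least $1/n$. By (a), $F(z)^2$ is at most $Cn^2$ times the integral of $F^2$ over $\{z'\in R:\|z'-z\|\le2/n\}$. Together with the Cauchy--Schwarz inequality this yields
\begin{equation}\label{eq:eta}
\max_RF^2\le Cn^2\mu(R),\qquad \eta(R)\le C\sqrt{n\,(|J|+|I|)\,\mu(R)} .
\end{equation}

\section{Rigidity of Approximate Solutions}

In this section $U$ and $F$ are as in Lemma~\ref{lem:inverse}, and all rectangles lie in $\Omega'$. Each statement also holds with $s$ and $t$ interchanged. We first show that, where $F$ is small, $U$ has unit slope in one fixed direction.

\begin{lemma}\label{lem:rect}
There is an absolute constant $C_0$ with the following property. If $F\le1/4$ on $R=J\times I$ and $e\ge\eta(R)+\tau|J|$, then there is $v\in\cE$ such that
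\begin{equation}\label{eq:rect}
|U(z+av)-U(z)-a|\le C_0e\qquad\text{whenever }z,\,z+av\in R .
\end{equation}
\end{lemma}

The next lemma passes through the points where $F$ is large. Cut a strip $J\times I$ by vertical lines into \emph{columns} $R_k=J_k\times I$. We call the partition \emph{admissible} if every column has width at most $|I|$, and every column with $\max_{R_k}F>1/4$ has width at most $2/n$.

\begin{lemma}\label{lem:strip}
For every $\theta\in(0,1/2]$ there are $\tau\in(0,\theta/40]$ and $C$ such that, for this $\tau$, every admissible partition satisfies
\[
|\Box_{J\times I}U|\le\theta|I|+C\sum_k\eta(R_k).
\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:B}. The error $\theta|I|$ is paid only once, however long the strip is. We obtain the estimate on which both lower bounds rest.

\begin{proposition}\label{prop:strip}
Let $\theta$ and $\tau$ be as in Lemma~\ref{lem:strip}, and let $R=J\times I$ have sides $\ell=|J|$ and $h=|I|$ with $2/n\le h\le\ell$. For every interval $J'\subset J$,
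\[
|\Box_{J'\times I}U|\le\theta h+C\Bigl(\sqrt{n\ell\,\mu(R)}+n^{3/2}h^{1/2}\mu(R)\Bigr).
\]
\end{proposition}

\begin{proof}
Cut $R$ into equal columns of width between $1/n$ and $2/n$. By \eqref{eq:eta}, at most $Cn^2\mu(R)$ of them contain a point with $F>1/4$. Keep these, and merge the others greedily into columns of width at most $h$. The resulting partition is admissible and has $K\le C(\ell/h+n^2\mu(R))$ columns. By \eqref{eq:eta},
\[
\sum_k\eta(R_k)\le C\sum_k\sqrt{nh\,\mu(R_k)}\le C\sqrt{nhK\mu(R)} .
\]
Now restrict the partition to $J'\times I$ and apply Lemma~\ref{lem:strip}.
\end{proof}

\section{Loss and Accuracy of Discrete Minimizers}

\subsection{The Minimal Loss}

\begin{theorem}\label{thm:min}
Under Assumption~\ref{ass:S}, for all large $n$,
\[
c\,n^{-4/3}\le\min_{p\in\cS_n}\cL[p]\le C\,n^{-4/3}L_n^{2/3}.
\]
\end{theorem}

The upper bound is contained in the following proposition, which is proved in Appendix~\ref{app:C}.

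\begin{proposition}\label{prop:upper}
Under Assumption~\ref{ass:S}, there are $p_n\in\cS_n$ with $\cL[p_n]\le Cn^{-4/3}L_n^{2/3}$ that converge uniformly to a function which is constant on an open subset of $D$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:min}]
It remains to prove the lower bound. Fix $\theta<1/(10+2C_0)$ and the corresponding $\tau$. Put $h:=n^{-1/3}$, and suppose that $\cL[p]\le E:=\delta h^4$, where $\delta>0$ is small in terms of $\theta$ and $S$. Take $U$ and $F$ from Lemma~\ref{lem:inverse}.

By \eqref{eq:eta}, every square $Q\subset\Omega'$ of side $h$ has $\eta(Q)\le C\sqrt\delta\,h\le\theta h$ and $\max_QF\le Cn\sqrt E$. In particular $|U-p|\le Ch^2$ on $S$. Since $\|p\|_{L^2(S)}^2\le CE$, every arc of $S$ of $\|\cdot\|$-length $\theta h$ contains a point where $|p|\le Ch^{3/2}$. Hence \eqref{eq:lip} gives
\begin{equation}\label{eq:onS}
|U|\le3\theta h\quad\text{on }S .
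\end{equation}

Let $P=(s_P,t_P)$ maximize $|s|$ on $S$, and let $P'=(s_{P'},t_{P'})$ maximize $|t|$. The point $Z:=(s_{P'},t_P)$ satisfies $\|Z\|\le\|P\|$, so the segments $PZ$ and $P'Z$ lie in $\Omega'$. For a small fixed $\rho>0$, the curve $S$ contains a graph $s=a(t)$ through $P$ over $[t_P,t_P+\rho]$ with $|a'|\le\theta$. Let $J^0$ be the closed $\rho$-neighborhood of the interval between $s_P$ and $s_{P'}$. We may assume $J^0\times[t_P,t_P+\rho]\subset\Omega'$.

This rectangle contains $\lfloor\rho/h\rfloor$ non-overlapping strips $J^0\times I$ of height $h$, and at least half of them have $\mu\le C\delta h^5$. For these, Proposition~\ref{prop:strip} gives $|\Box_{J'\times I}U|\le2\theta h$ for all $J'\subset J^0$. Write $I=[t_1,t_2]$. At $s=a(t_1)$, \eqref{eq:onS} and \eqref{eq:lip} give $|U(s,t_2)-U(s,t_1)|\le8\theta h$. Therefore
\[
|U(s,t_2)-U(s,t_1)|\le10\theta h\qquad\text{for all }s\in J^0 .
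\]
The same argument at $P'$ produces at least $c/h$ vertical strips of width $h$ with the analogous property.

The two families cross near $Z$ in at least $ch^{-2}$ squares $Q$ of side $h$. Along each side of such a square, $U$ changes by at most $10\theta h$. If $F\le1/4$ on $Q$, then Lemma~\ref{lem:rect} with $e=2\theta h$ gives a side along which $U$ changes by at least $(1-2C_0\theta)h$. This contradicts the choice of $\theta$. Thus $\mu(Q)\ge cn^{-2}$ for each $Q$, by \eqref{eq:eta}. Summation gives
\[
C\delta n^{-4/3}\ge ch^{-2}n^{-2}=cn^{-4/3},
\]
which is false for small $\delta$.
\end{proof}

\subsection{The Trade-off between Loss and Error}

\begin{theorem}\label{thm:trade}
Under Assumption~\ref{ass:S} there is $c>0$ such that the following holds for all large $n$. Let $p\in\cS_n$ satisfy $\cL[p]\le c/n$, and put $\Lambda:=n^{-4}\cL[p]^{-3}$. Then, for both signs,
\[
\|p\pm\phi\|_{L^\infty(D)}\ge c\Lambda,\qquad
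\|p\pm\phi\|_{H^1(D)}^2\ge c\Lambda,\qquad
\|p\pm\phi\|_{L^2(D)}^2\ge c\Lambda^3 .
\]
\end{theorem}

The proof uses the fact that $\phi$ always has a crease that is neither horizontal nor vertical.

\begin{lemma}\label{lem:ridge}
There are a compact smooth arc $\gamma\subset D$ and $c_0\in(0,1/4)$ such that $|\Box_Q\phi|\ge c_0\ell$ for every square $Q$ of sufficiently small side $\ell$ whose center is within $c_0\ell$ of $\gamma$.
\end{lemma}

\begin{proof}
Take a point of $S$ where $y$ is maximal. Turning points are isolated, so near this point $D$ lies below a graph $y=q(x)$, with $q'>0$ on the left and $q'<0$ on the right. Choose a short chord of this graph parallel to the $x$-axis. The square in the $(x,y)$-plane that has this chord as its upper side lies in $\overline D$ and meets $S$ only in its two upper corners.

Near the center of that square we therefore have $\phi=\min(\phi_1,\phi_2)$, where $\phi_1$ and $\phi_2$ are the distances to $S$ in the directions $e_s$ and $-e_t$. These functions are smooth. In the coordinates $(s,t)$ their gradients are $(-1,\beta)$ and $(\alpha,1)$, where $|\alpha|,|\beta|<1$ because $q'\ne0$ at the two corners. Hence $\{\phi_1=\phi_2\}$ contains a smooth arc $\gamma$. For a square of side $\ell$ centered on $\gamma$, linearization gives
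\[
|\Box_Q\phi|=\ell\min(1+\alpha,1-\beta)+O(\ell^2).
\]
Since $\phi$ is Lipschitz, shifting the center by $c_0\ell$ changes this by at most $Cc_0\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trade}]
Take $\theta=c_0/4$, the corresponding $\tau$, and $E=\cL[p]$ in Lemma~\ref{lem:inverse}. Put $\ell:=c_1\Lambda$ for a small constant $c_1$. Theorem~\ref{thm:min} shows that $E\ge n^{-2}$ and $\ell\le Cc_1$. Once $c_1$ is fixed, we can make $n\ell=c_1(nE)^{-3}$ as large as we wish by decreasing $c$.

There are at least $c'/\ell$ disjoint squares $Q^*\subset D$ of side $2\ell$ centered on $\gamma$, where $c'$ depends only on $S$. At least half of them satisfy
\[
\mu^*:=\mu(Q^*)\le CE\ell=Cc_1^{1/3}n^{-4/3}\ell^{2/3}.
\]
Fix such a square, and let $Q\subset Q^*$ be a square of side $\ell$. Cut $Q$ into strips of equal height $h\in[h_0/2,h_0]$, where $h_0:=\ell^{2/3}n^{-1/3}$. Summing Proposition~\ref{prop:strip} over the strips gives
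\[
|\Box_QU|\le\theta\ell+C\Bigl(\ell\sqrt{n\mu^*/h}+n^{3/2}h^{1/2}\mu^*\Bigr)
\le(\theta+Cc_1^{1/6})\,\ell\le c_0\ell/2 .
\]
By Lemma~\ref{lem:ridge}, $|\Box_Q(U\pm\phi)|\ge c_0\ell/2$ whenever the centers of $Q$ and $Q^*$ are within $c_0\ell$ of each other. Integration over the center of $Q$ yields $\int_{Q^*}|U\pm\phi-a|\ge c''\ell^3$ for every $a\in\mathbb R$, with $c''$ depending only on $c_0$.

By (b), $\int_{Q^*}|U-p|\le C(\ell^2+\ell\sqrt{\mu^*})/n\le C\ell^2/n$. As $n\ell$ is large, we conclude that
\[
\int_{Q^*}|p\pm\phi-a|\ge\tfrac12c''\ell^3\qquad\text{for all }a\in\mathbb R .
\]
This gives the bound in $L^\infty$. It also gives $\|p\pm\phi\|_{L^2(Q^*)}^2\ge c\ell^4$ and, by Poincar\'e's inequality, $\|\nabla(p\pm\phi)\|_{L^2(Q^*)}^2\ge c\ell^2$. Summation over the squares $Q^*$ completes the proof.
\end{proof}

Together, the two theorems limit the accuracy of every method that succeeds in minimizing the loss.

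\begin{corollary}\label{cor:blow}
Let Assumption~\ref{ass:S} hold, let $K\ge1$, and let $p_n\in\cS_n$ satisfy $\cL[p_n]\le K\min_{\cS_n}\cL$. Then, for large $n$ and with $c$ depending on $S$ and $K$,
\[
\|p_n\pm\phi\|_{H^1(D)}\ge\frac c{L_n},\qquad
\|p_n\pm\phi\|_{L^\infty(D)}\ge\frac c{L_n^2},\qquad
\|p_n\pm\phi\|_{L^2(D)}\ge\frac c{L_n^3}.
\]
In particular:
\begin{enumerate}
\item[(i)] For $\cS_n=\Pi_n$ and large $N$, a uniform error of $2^{-N}$ requires $n\ge\exp(c\,2^{N/2})$, although some polynomial of degree $O(2^N)$ achieves this error.
\item[(ii)] For $\cS_n=\Sigma_n$, no subsequence of $(p_n)$ converges in $L^2(D)$ to $\phi$ or to $-\phi$.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem~\ref{thm:min} gives $n\cL[p_n]\to0$ and $\Lambda\ge cL_n^{-2}$, so Theorem~\ref{thm:trade} applies. The last claim in (i) is Jackson's theorem for the Lipschitz function $\phi$.
\end{proof}

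\subsection{Scope of the Results}

\begin{remark}[Scope of the discretization]
The loss is integrated exactly; we do not analyze its evaluation at quadrature nodes. Theorem~\ref{thm:trade} holds for every surrogate, and so for every iterate of a gradient flow whose loss has fallen below $c/n$. We do not claim that a particular flow reaches this level. Corollary~\ref{cor:blow} bounds the degree needed by loss minimization, and is not a lower bound for computing $\phi$ by other means.
\end{remark}

\begin{remark}[The logarithmic gap]
For polynomials, the two bounds in Theorem~\ref{thm:min} differ by $(\log n)^{2/3}$, and we have not closed this gap. For this reason we prove non-convergence only for splines, and a logarithmic lower bound on the error for polynomials.
\end{remark}

\section{Conclusion}

For planar curves satisfying Assumption~\ref{ass:S}, the discrete minimum of the $\ell^1$ Eikonal loss decays with exponent $4/3$. Surrogates that come within a constant factor of this minimum approximate the distance function at a logarithmic rate at best. Thus minimizing the loss adds at least one exponential to the degree that suffices for approximation. The mechanism relies on the flat faces of the $\ell^1$ ball and on planar geometry. The Euclidean loss and higher dimensions require different arguments.

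\appendix

\section{Appendix: Surrogate Spaces}\label{app:A}

Both proofs use standard tools of approximation theory \cite{DL}.

\begin{proof}[Proof of Lemma~\ref{lem:approx}]
For $\Sigma_n$ we use Schoenberg's operator $\cT_nu=\sum_{i,j}u(z_{ij})B_i(s)B_j(t)$, where the $B_i$ are the quadratic B-splines and $z_{ij}$ is the center of the support of $B_i(s)B_j(t)$. The value $\cT_nu(z)$ is a convex combination of values of $u$ within $C/n$ of $z$. The derivative $\partial_v\cT_nu(z)$ is a convex combination of difference quotients of $u$ in the direction $v$, taken within the same distance. This proves the claim for $\varrho=r$ if $C_1$ is large. For $\varrho<r$ it is trivial, because $\epsilon_n(\varrho)\ge C_1^{-3}$.

For $\Pi_n$ we use a kernel of Jackson type. For odd $m$, the formula $\Psi_m(4\sin\vartheta)=\sin(m\vartheta)/(m\sin\vartheta)$ defines a polynomial of degree $m-1$. On $[-4,4]$ it satisfies
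\[
|\Psi_m(\xi)|\le\min\{1,4/(m|\xi|)\},\qquad \Psi_m(\xi)\ge1-Cm^2\xi^2 .
\]
Let $k=\lceil2\log n\rceil$, and let $m$ and $m'$ be the largest odd integers below $n/8$ and $n/(4k)$. Put $K=a_n\Psi_m^4\Psi_{m'}^{2k}$, normalized by $\int_{-4}^4K=1$. Then $K\ge0$ has degree at most $n$. Also $a_n\le Cn$, since $K\ge a_n/2$ for $|\xi|\le c/n$. The mass of $K$ on $\varrho\le|\xi|\le4$ is at most $C(n\varrho)^{-3}$. For $\varrho\ge12/m'$ it is at most $Cn9^{-k}\le Cn^{-2}$.

In the coordinates $(x,y)$, let $\zeta$ be a cutoff that equals $1$ on $[-2,2]^2$ and is supported in $[-3,3]^2$. Set $\cT_nu=(K\otimes K)*(\zeta u)\in\Pi_n$. On $\Omega$ only the values of $K$ on $[-4,4]$ enter, and differentiation commutes with convolution. The claims follow from the two tail bounds.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:inverse}]
Let $f=H(\nabla p)-1$ on $\Omega$, extended by zero. Put
\[
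F_0:=n^{-1}+k_n*|f|,\qquad k_n(z):=n^2(1+n\|z\|)^{-3}.
\]
By Young's inequality and the form of $k_n$, every constant multiple of $F_0$ satisfies (a). We claim that, on a fixed neighborhood of $\overline{\Omega'}$,
\begin{equation}\label{eq:bern}
|\nabla p|+n^{-1}|\nabla^2p|\le C(1+F_0)\quad\text{almost everywhere}.
\end{equation}
For splines this follows from $|p_s|,|p_t|\le1+|f|$ and the equivalence of norms on each mesh square.

For polynomials let $q$ be $p_s$ or $p_t$, regarded as a function of $(x,y)$. Then $\tilde q(\vartheta)=q(\cos\vartheta_1,\cos\vartheta_2)$ is a trigonometric polynomial of degree at most $n$ in each variable. Hence $\tilde q=n^2\Phi(n\,\cdot)*\tilde q$ for a fixed Schwartz function $\Phi$ whose Fourier transform equals $1$ on $[-1,1]^2$. It follows that
\[
|\tilde q(\vartheta)|+n^{-1}|\nabla\tilde q(\vartheta)|\le C\int_{\mathbb R^2}n^2(1+n|\vartheta-\vartheta'|)^{-4}\,|\tilde q(\vartheta')|\,d\vartheta' .
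\]
On a small fixed disc around $\vartheta$ the change of variables is bi-Lipschitz, so this disc contributes at most $C(1+F_0)$. The rest contributes at most $Cn^{-2}\|q\|_{L^\infty(\Omega)}$. This is bounded, by Nikolskii's inequality $\|q\|_{L^\infty(\Omega)}\le Cn^2\|q\|_{L^2(\Omega)}$. Thus \eqref{eq:bern} holds.

Let $U(z)$ be the mean of $p$ over $B_z:=B(z,c_\tau/n)$. By \eqref{eq:bern} we can choose $c_\tau$ so that $p_s$ and $p_t$ oscillate by at most $\tau/4$ on $B_z$ whenever $F_0(z)\le1$. Let $F=C_\tau F_0$, where $C_\tau\ge1$ is so large that the mean of $|f|$ over $B_z$ is less than $\tau F(z)/4$. Then (b) holds.

Property (c) is trivial if $F(z)>1$. Suppose that $F(z)\le1$ and $|U_t(z)|\le1-\tau$. Then $|p_t|\le1-3\tau/4$ on $B_z$. At some point of $B_z$ we have $|f|<\tau/4$, and there $|p_s|>1-\tau/4$. Hence $|p_s|>1-\tau/2>|p_t|$ throughout $B_z$. So $p_s$ has one sign on $B_z$ and $|p_s|=1+f$, which gives $|U_s(z)|>1-F(z)$. The other implication is symmetric.
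\end{proof}

\section{Appendix: Rigidity}\label{app:B}

For an interval $I=[t_1,t_2]$ we write $G_I(s):=U(s,t_2)-U(s,t_1)$.

\begin{proof}[Proof of Lemma~\ref{lem:rect}]
\emph{Step 1.} Assume that $|G_I|\le|I|-10e$ on $J$. We prove \eqref{eq:rect} with a horizontal $v$ and the constant $20$. By \eqref{eq:lip} we may assume $|J|>6e$.

Put $\omega_v=\tau+\max_{t\in I}F$ for horizontal $v$, and $\omega_v=\max_{s\in J}F$ for vertical $v$. By (c), the four relatively open sets $\{\partial_vU>1-\omega_v\}$ cover $R$. Take a smooth subordinate partition of unity $(\xi_v)$ and the vector field $V=\sum_v\xi_vv$. Then
\[
V\cdot\nabla U\ge\sum_v\xi_v(1-\omega_v)\ge\tfrac12,
\]
so every orbit reaches $\partial R$ in uniformly bounded time, both forward and backward. Each $\omega_v$ depends only on the coordinate in the direction $v$. Therefore an orbit that runs in $R$ from $z$ to $z'$ satisfies
\begin{equation}\label{eq:orbit}
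U(z')-U(z)\ge\|z'-z\|-e .
\end{equation}

For a side $\Gamma$ of $R$, let $X^+_\Gamma$ be the set of points whose forward orbit reaches $\Gamma$ without leaving $R$. Define $X^-_\Gamma$ in the same way with backward orbits. These sets are closed, and each of the two families covers $R$. Let $z^\Gamma$ be the orthogonal projection of $z$ onto $\Gamma$. From \eqref{eq:orbit}, and \eqref{eq:lip} applied along $\Gamma$, we get
\begin{equation}\label{eq:ray}
\pm\bigl(U(z^\Gamma)-U(z)\bigr)\ge\|z^\Gamma-z\|-2e\qquad(z\in X^\pm_\Gamma).
\end{equation}

Let $R'$ be the rectangle of points at distance at least $3e$ from $\partial R$. By \eqref{eq:ray}, $X^+_\Gamma$ and $X^-_\Gamma$ are disjoint in $R'$. The sets $X^+_{\rm left}$ and $X^+_{\rm right}$ are disjoint in $R'$ as well. Indeed, if the orbit of $z\in R'$ met one of these sides at $z'$ and later the other at $z''$, then
\[
U(z'')-U(z)\ge\|z'-z\|+\|z''-z'\|-2e\ge\|z''-z\|+4e,
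\]
contrary to \eqref{eq:lip}. The same holds for backward orbits. Hence the closed sets
\[
X^+_{\rm right}\cup X^-_{\rm left}\qquad\text{and}\qquad X^+_{\rm left}\cup X^-_{\rm right}
\]
are disjoint in $R'$. They also cover $R'$. A point in neither set would reach the top in one time direction and the bottom in the other, and \eqref{eq:ray} would give $|G_I|\ge|I|-4e$ there. Since $R'$ is connected, it lies in one of the two sets, say the first.

Consider a horizontal segment that crosses $R$ and meets $R'$. Along it, $s-U$ is nondecreasing up to an error $e$. By \eqref{eq:ray} it increases by at most $2e$ from any point of $X^+_{\rm right}$ to the right end, and by at most $2e$ from the left end to any point of $X^-_{\rm left}$. Either these two closed sets meet on the segment, or one of them contains its whole intersection with $R'$. In both cases the total increase is at most $9e$. So $s-U$ oscillates by at most $11e$ on the segment. Every other horizontal segment is within $3e$ of such a segment, and \eqref{eq:lip} completes the step.

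\emph{Step 2.} Suppose that $|G_I(s_0)|<|I|-100e$ for some $s_0$. Let $J'\subset J$ be the maximal interval around $s_0$ on which $|G_I|\le|I|-10e$. Step 1, applied to $J'\times I$, shows that $G_I$ varies by at most $40e$ on $J'$. Hence $J'=J$, and we are done.

Otherwise $|G_I|\ge|I|-100e$ on $J$. If $|I|\le100e$, any vertical $v$ satisfies \eqref{eq:rect}. If $|I|>100e$, then $G_I$ has a constant sign $\sigma$, and \eqref{eq:lip} gives \eqref{eq:rect} with $v=\sigma e_t$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:strip}]
Write $I=[0,h]$ and $\eta=\sum_k\eta(R_k)$. Put $m=\lceil100/\theta\rceil$ and $d=h/m$, and let $I'=[0,d]$ and $I''=[h-d,h]$. For any interval $\tilde I\subset I$, let $N(\tilde I)$ be the largest number of non-overlapping subintervals of $J$ between whose endpoints $G_{\tilde I}$ changes by at least $\theta|\tilde I|$. Then $|\Box_{J\times I}U|\le\theta h(N(I)+1)$. We shall prove that, if $\tau\le\min\{\theta/40,1/(4C_0)\}$,
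\begin{equation}\label{eq:rec}
N(I)\le C_\theta\,\eta/h+C_\theta\,\tau\bigl(N(I')+N(I'')\bigr),
\end{equation}
where $C_\theta$ does not depend on $\tau$.

This implies the lemma. Splitting each column into $m$ equal parts gives admissible partitions of $J\times I'$ and $J\times I''$, each with sum at most $m\eta$. So \eqref{eq:rec} can be iterated, and each step multiplies the ratio $\eta/h$ by at most $m^2$. Since $U$ is Lipschitz on $J\times I$, we also have $N(\tilde I)\le C_U/|\tilde I|$. If $2C_\theta\tau m^2\le1/2$, the remainder in the iteration tends to zero, and $N(I)\le2C_\theta\eta/h$.

\emph{Step 1: reduction to cheap intervals.} Split each column into $100m$ equal parts. This multiplies $\eta$ by at most $100m$, and the widths $w_k$ are now at most $d/100$. Write $\eta_k=\eta(R_k)$.

Take $N(I)$ intervals $J^*$ as in the definition, and let $\eta^*$ be the sum of the $\eta_k$ over the columns that overlap $J^*$. If $J^*$ lies within one column, then (b) gives $\int_{J^*}\max_IF\,ds\ge\theta h/4$. Each column overlaps at most two of the other intervals. Hence all but $C_\theta\eta/h$ of the intervals satisfy
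\[
\eta^*\le c_*d,
\]
where $c_*\le1/100$ is a small absolute constant. Fix such a $J^*$. To prove \eqref{eq:rec} it suffices to show that $N'+N''\ge\theta/(20\tau)$, where $N'$ and $N''$ are the counts for $I'$ and $I''$ within $J^*$.

On each column that overlaps $J^*$, the functions $G_I$, $G_{I'}$ and $G_{I''}$ vary by at most $d/25$, and $|G_I|\le h+c_*d$. Choose a subinterval on which $G_I$ traverses the middle third of the range between its two end values without leaving it, and discard the incomplete columns at its ends. We obtain a union of columns $[s_1,s_2]\times I$ with
\begin{equation}\label{eq:mid}
|G_I|\le h-\theta h/4\ \text{ on }[s_1,s_2],\qquad |G_I(s_2)-G_I(s_1)|\ge\theta h/4 .
\end{equation}

\emph{Step 2: envelopes.} For $t_0\in\{d,h-d\}$ define
\[
A^+(s)=\max_{t\in I}\bigl(U(s,t)-(1-\tau)|t-t_0|\bigr),\qquad
A^-(s)=\min_{t\in I}\bigl(U(s,t)+(1-\tau)|t-t_0|\bigr).
\]
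By \eqref{eq:lip},
\begin{equation}\label{eq:env}
|A^\pm(s)-U(s,t_0)|\le\tau h+\eta_k\qquad(s\in J_k).
\end{equation}
We claim that every column of $[s_1,s_2]\times I$ has a sign $\sigma_k$ with the following property. If $A$ is one of these four functions and none of its optimizers lies in $\{0,h\}$ for $s\in J_k$, then its increment $\Delta_kA$ over $J_k$ satisfies
\begin{equation}\label{eq:col}
|\Delta_kA-\sigma_kw_k|\le C\eta_k,
\end{equation}
with an absolute constant $C$.

By \eqref{eq:lip}, this is trivial if $w_k\le C'\eta_k$, where $C'$ is a large absolute constant. By (a) and admissibility, that case includes all columns with $\max F>1/4$. In the remaining case we apply Lemma~\ref{lem:rect} to an arbitrary subcolumn of width $w$, with $e=\eta_k+\tau w$. Since $C_0e\le d$, \eqref{eq:mid} excludes a vertical $v$. So, for some sign $\sigma$, the increment over the subcolumn of each $U(\cdot,t)$, and hence that of $A$, differs from $\sigma w$ by at most
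\begin{equation}\label{eq:coarse}
C_0\eta_k+w/4 .
\end{equation}
Let $\sigma_k$ be the sign obtained for the whole column.

Consider $A=A^+$; the case of $A^-$ is symmetric. At a maximizer we have $|U_t|\le1-\tau$, so $\bigl||U_s|-1\bigr|\le F\le1/4$ by (b) and (c). It follows that $\bigl||A'|-1\bigr|\le\max_IF$ almost everywhere, and that $A$ has no interior local maximum. Thus $A$ first decreases and then increases. Let $w'\ge0$ be the length of the shorter of these two parts. Over the subcolumn of width $2w'$ centered at the minimum, $A$ changes by at most $\eta_k$. By \eqref{eq:coarse}, this forces $w'\le C\eta_k$. Therefore $\Delta_kA=\pm w_k+O(\eta_k)$, and \eqref{eq:coarse} for the whole column identifies the sign as $\sigma_k$. This proves \eqref{eq:col}.

\emph{Step 3: switching between envelopes.} Let $t_0=d$. An optimizer at $t=h$ would give $|G_I|\ge h-\tau h-3d$, contrary to \eqref{eq:mid}. An optimizer at $t=0$ requires $G_{I'}\le-(1-\tau)d$ in the case of $A^+$, and $G_{I'}\ge(1-\tau)d$ in the case of $A^-$.

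Start at $s_1$ with $A^+$ if $G_{I'}(s_1)\ge0$, and with $A^-$ otherwise. Follow $A^+$ until the first end of a column at which $G_{I'}\le-d/2$, and then switch to $A^-$. Follow $A^-$ until the first end of a column at which $G_{I'}\ge d/2$, and then switch back. The envelope in use has no optimizer in $\{0,h\}$, so \eqref{eq:col} applies to it. Every run that ends in a switch changes $G_{I'}$ by at least $d/2\ge\theta d$, so there are at most $N'+1$ runs. Using \eqref{eq:env} at both ends of each run, we find
\[
\Bigl|U(s_2,d)-U(s_1,d)-\sum_k\sigma_kw_k\Bigr|\le C\eta^*+2\tau h(N'+1).
\]
The same estimate holds for $t_0=h-d$, with $N''$ and with the same signs $\sigma_k$. Moreover, $G_I(s)$ differs from $U(s,h-d)-U(s,d)$ by at most $2d+\eta^*$. Subtracting the two estimates and using \eqref{eq:mid}, we obtain for small $c_*$
\[
\theta h/4\le5d+2\tau h(N'+N''+2).
\]
Since $5d\le\theta h/20$ and $\tau\le\theta/40$, this gives $N'+N''\ge\theta/(20\tau)$.
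\end{proof}

\section{Appendix: The Construction}\label{app:C}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Let $r$ be as in Lemma~\ref{lem:approx} and put $h:=(n^2r)^{-1/3}$. Then $h^3\le r\le h^2$, and
\[
hr=(nh)^{-2}=Cn^{-4/3}L_n^{2/3}.
\]
We construct a function $u$, bounded and Lipschitz uniformly in $n$, with $\cL[\cT_nu]\le Chr$.

\emph{Step 1: the limit function.} Let $\nu=(\nu_s,\nu_t)$ be the inner normal of $S$, normalized by $H(\nu)=1$. It is Lipschitz along $S$. The turning points are the points where $|\nu_s|=|\nu_t|$, and they cut $S$ into open arcs. Up to reflections and the interchange of $s$ and $t$, we have $\nu_s=1>|\nu_t|$ on a given arc. The arc is then a graph $s=-g(t)$ over an interval $(t_-,t_+)$, with $g'=\nu_t$ and
\[
0<1-|g'(t)|\le C\lambda(t),\qquad\lambda(t):=\min(t-t_-,\,t_+-t).
\]
Near the arc we put $\psi=s+g(t)$.

Near a turning point, $S$ is a graph over both axes. There we put $\psi=g_1(s)+g_2(t)$, where $g_1'=\nu_s$ and $g_2'=\nu_t$ at the corresponding points of $S$, and $\psi$ vanishes at the turning point. For small $c_2$, the two formulas agree wherever both apply in the \emph{lens} $\{|s+g(t)|<c_2\lambda(t)\}$ of an arc. They therefore define a $C^{1,1}$ function $\psi$ on a thin neighborhood of $S$, with
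\[
\psi=0\ \text{ and }\ \nabla\psi=\nu\ \text{ on }S,\qquad H(\nabla\psi)\le1,\qquad\psi_{st}=0 .
\]
Let $\chi$ be a smooth function that equals the identity near $0$, satisfies $0\le\chi'\le1$, and has $\chi'$ supported in a sufficiently short interval. Then $\bar u:=\chi(\psi)$ extends to $\mathbb R^2$ by a constant on each side of $S$. It satisfies $H(\nabla\bar u)\le1$ and $|\bar u_{st}|\le|\chi''(\psi)|$. We decrease $c_2$ so that the lenses are disjoint and $\bar u=\psi$ on them.

\emph{Step 2: cells that do not meet $S$.} We use the grid $h\mathbb Z^2$. On a grid edge, the \emph{tent} is the largest and the \emph{valley} is the smallest $1$-Lipschitz function with the end values of $\bar u$. Both have slopes $\pm1$ and at most one break point.

Let $Q=[0,h]^2$, in local coordinates, be a cell outside $\overline D$, and put tents on its edges. After a reflection we may assume $\Box:=\Box_Q\bar u\ge0$. The tents peak at points $(s_0,0)$, $(s_1,h)$, $(0,t_0)$ and $(h,t_1)$, where
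\[
s_1-s_0=t_1-t_0=\Box/2 .
\]
Join $Z=(s_1,t_1)$ to these four points and to $(0,0)$. This cuts $Q$ into three quadrilaterals and two triangles, possibly degenerate. Define
\[
u_0(z)=\begin{cases}
\bar u(P)+\|z-P\|&\text{on the quadrilateral at the corner }P\ne(0,0),\\
\bar u(0,0)+s+t-\Box\min(s/s_1,\,t/t_1)&\text{on the two triangles},
\end{cases}
\]
where the last term is omitted if $\Box=0$. The pieces agree at their common vertices, so $u_0$ is continuous and equals the tents on $\partial Q$. Since $\Box\le2\min(s_1,t_1)$, we have $H(\nabla u_0)=1$ on every piece. For a cell inside $D$, we apply this construction to $-\bar u$ and change the sign, so that its edges carry valleys. If $\Box=0$, then $u_0$ is the sum of a function of $s$ and a function of $t$.

We call the five joining segments, and the parts into which the break points cut the edges, the \emph{segments} of the cell. Along a segment $\gamma$ of $\|\cdot\|$-length $|\gamma|$, the function $u_0$ is affine and changes by $(1-\delta_\gamma)|\gamma|$ in absolute value. Here $\delta_\gamma|\gamma|=\Box$ for the three segments from $Z$ to $(0,0)$, $(s_0,0)$ and $(0,t_0)$, and $\delta_\gamma=0$ for all others. We claim that
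\begin{equation}\label{eq:tilt}
\delta_\gamma^2|\gamma|\le Ch^3 .
\end{equation}
If $\Box>0$, the left side is at most $\Box^2/\min(s_1,t_1)$. Put $\kappa=\max_Q|\chi''(\psi)|$, so that $\Box\le h^2\kappa$. If $\kappa\le C'h$, then $\Box^2/\min(s_1,t_1)\le2\Box\le Ch^3$. Otherwise, for $C'$ large, $|\chi''(\psi)|\ge\kappa/2$ throughout $Q$. The function $1-\chi'$ is nonnegative and has a bounded second derivative, so Glaeser's inequality gives $1-\chi'\ge c(\chi'')^2$. Hence $H(\nabla\bar u)\le1-c\kappa^2$ on $Q$, and $\min(s_1,t_1)\ge ch\kappa^2$. This proves \eqref{eq:tilt}.

\emph{Step 3: crossing the arcs.} Consider an arc as in Step 1, and a row of the grid over an interval $I\subset(t_-,t_+)$ with $\lambda_I:=\min_I\lambda\ge Mh$, where $M$ is a large constant. Let $g^+$ and $g^-$ be the tent and the valley with the end values of $g$ on $I$. Then $g^-\le g\le g^+$ and $g^+-g^-\le C\lambda_Ih$. Let $s_I$ be the value of $-g$ at one end of $I$, and put
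\[
b(s):=C_2h\,\bigl(c_2\lambda_I/2-|s-s_I|\bigr)_+ .
\]
We choose $C_2$ so that $b>g^+-g^-$ for $|s-s_I|\le c_2\lambda_I/4$. The cells of the row that meet the support of $b$ are called \emph{carved}. On them we replace Step 2 by
\[
u_0=\begin{cases}
s+\min\{g(t),\,g^-(t)+b(s)\}&\text{for }s\ge s_I,\\
s+\max\{g(t),\,g^+(t)-b(s)\}&\text{for }s\le s_I .
\end{cases}
\]
For large $M$, the carved cells and their neighbors lie in the lens. On horizontal edges the formula is affine with slope $1$. Where $b=0$, it gives valleys inside $D$ and tents outside. Hence $u_0$ remains continuous. On carved cells and their neighbors, wherever $u_0$ is defined, we have almost everywhere
\begin{equation}\label{eq:carved}
H(\nabla u_0)=1,\qquad\partial_su_0\ge1-C_2h .
\end{equation}

\emph{Step 4: turning points.} For a large constant $C_3$, the function $u_0$ is now defined outside the discs $B(P,C_3h)$ around the turning points $P$. Outside these discs it equals $\psi$ within distance $h$ of $S$. Let $\xi$ be a cutoff with $0\le\xi\le1$ and $|\nabla\xi|\le C/h$ that vanishes on these discs and equals $1$ outside the discs $B(P,2C_3h)$. Put
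\[
u:=\bar u+\xi(u_0-\bar u),\qquad p_n:=\cT_nu .
\]
Then $|u-\bar u|\le Ch$, so $p_n\to\bar u$ uniformly on $\Omega$. Within distance $h$ of $S$ we have $u=\psi\in C^{1,1}$. Lemma~\ref{lem:approx} therefore gives $|p_n|+|\nabla p_n-\nabla\psi|\le Cr$ on $S$, and
\[
\|p_n\|_{H^{1/2}(S)}^2\le C\|p_n\|_{H^1(S)}^2\le Cr^2 .
\]

\emph{Step 5: the residual.} We estimate $f:=H(\nabla p_n)-1$ by Lemma~\ref{lem:approx}, in three regions.

(i) \emph{Points within $3C_3h$ of a turning point $P$.} After reflections, on the cells that meet $B(P,4C_3h)$ we have $\bar u=g_1(s)+g_2(t)$ with $1-Ch\le g_1',g_2'\le1$. Hence $|u_0-\bar u|\le Ch^2$, and $\nabla u=(1-\xi)\nabla\bar u+\xi\nabla u_0+O(h)$. The descending parts of the tents and valleys have length at most $Ch^2$. Thus $H(\nabla u)\le1+Ch$, and $u_s\ge1-Ch$ unless $s$ lies in one of $O(1)$ intervals of length $Ch^2$. The same holds for $u_t$ and $t$. Since $r\le h^2$, we get $|f|\le Ch$ outside $O(1)$ squares of side $Ch^2$, and $|f|\le C$ on these squares. The region contributes at most $Ch^4\le Chr$ to $\int f^2$.

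At every other point $z$ we have $u=u_0$ and $H(\nabla u)=1$ almost everywhere on $B(z,r)$. So $f(z)\le Cn^{-2}$, and only a lower bound is needed.

(ii) \emph{Other points within $r$ of a carved cell.} By \eqref{eq:carved}, $f\ge-Ch$. In each carved row, consider the horizontal grid lines, the horizontal lines through the break points of $g^\pm$, and the curves on which the two entries of the minimum or the maximum coincide. The functions $|g-g^\pm|$ are strictly monotone on each side of their break points, so these curves are four monotone graphs. If $B(z,r)$ avoids all these lines and curves, then some $\partial_vu$ equals $1$ on the whole disc, and $f(z)\ge-Cn^{-2}$. The remaining points have area at most $Cr$ per row, and there are $O(1/h)$ rows. The region contributes at most $Ch^2\cdot r/h+Cn^{-4}\le Chr$.

(iii) \emph{All remaining points.} Here $B(z,r)$ meets only cells from Step 2. Let $\mathcal V$ be the set of endpoints of segments in the cells within distance $1$ of $\Omega$. It has $O(h^{-2})$ elements. Put
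\[
\varrho=\varrho(z):=\min\{r,\operatorname{dist}(z,\mathcal V)/100\},
\]
and let $\delta(z)$ be the largest $\delta_\gamma$ among the segments that meet $B(z,\varrho)$, or $0$ if there is none.

These segments traverse $B(z,100\varrho)$ without crossing each other, so they are parallel to within two degrees. Hence one of the two coordinates accounts for at least a third of the $\|\cdot\|$-length of each of them. Since $H(\nabla u)=1$, both pieces adjacent to such a segment $\gamma$ satisfy $\partial_vu\ge1-3\delta_\gamma$, for the same $v\in\cE$ along that coordinate. Consecutive segments share a piece, so all of them give the same $v$ if $\delta(z)<1/3$. If $\delta(z)\ge1/3$, then $\partial_vu\ge1-6\delta(z)$ for every $v$. If no segment meets the disc, then $u$ is affine on it. In all cases,
\[
f(z)\ge-6\delta(z)-C\epsilon_n(\varrho(z)).
\]
A segment that meets $B(z,\varrho)$ has length at least $\varrho$. So $\gamma$ affects $\delta$ only within distance $\min(r,|\gamma|)$ of $\gamma$, that is, on a set of area at most $Cr|\gamma|$. By \eqref{eq:tilt},
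\[
\int\delta^2\le Cr\sum_\gamma\delta_\gamma^2|\gamma|\le Chr,\qquad
\int\epsilon_n(\varrho)^2\le C\,\#\mathcal V\,n^{-2}+Cn^{-4}\le C(nh)^{-2}.
\]

Adding the three regions and the boundary term gives $\cL[p_n]\le Chr$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{SBK} J.~E. Suarez Cardona, H. Boche, G. Kutyniok, A variational framework for the complexity of PDE solutions, arXiv:2510.21290 (2025).
\bibitem{ETO} C. Esteve-Yag\"ue, R. Tsai, S. Osher, When does least-squares residual minimization solve a differential equation?, arXiv:2609.35716 (2026).
\bibitem{GP} J.-L. Guermond, B. Popov, $L^1$-approximation of stationary Hamilton--Jacobi equations, \emph{SIAM J. Numer. Anal.} 47 (2008), 339--362.
\bibitem{BET} O. Bokanowski, C. Esteve-Yag\"ue, R. Tsai, Solving Hamilton--Jacobi equations by residual minimization of monotone finite-difference discretizations, arXiv:2601.21764 (2026).
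\bibitem{Chipot} M. Chipot, Numerical analysis of oscillations in nonconvex problems, \emph{Numer. Math.} 59 (1991), 747--767.
\bibitem{Luskin} M. Luskin, On the computation of crystalline microstructure, \emph{Acta Numerica} 5 (1996), 191--257.
\bibitem{KM} R.~V. Kohn, S. M\"uller, Surface energy and microstructure in coherent phase transitions, \emph{Comm. Pure Appl. Math.} 47 (1994), 405--435.
\bibitem{ADM} L. Ambrosio, C. De Lellis, C. Mantegazza, Line energies for gradient vector fields in the plane, \emph{Calc. Var. Partial Differential Equations} 9 (1999), 327--355.
\bibitem{ARS} F. Alouges, T. Rivi\`ere, S. Serfaty, N\'eel and cross-tie wall energies for planar micromagnetic configurations, \emph{ESAIM Control Optim. Calc. Var.} 8 (2002), 31--68.
\bibitem{EV} N.~M. Ercolani, S.~C. Venkataramani, A variational theory for point defects in patterns, arXiv:0706.2917 (2007).
\bibitem{CC} T. Champion, G. Croce, A particular class of solutions of a system of eikonal equations, arXiv:1005.0204 (2010).
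\bibitem{CaCr} L.~A. Caffarelli, M.~G. Crandall, Distance functions and almost global solutions of eikonal equations, \emph{Comm. Partial Differential Equations} 35 (2010), 391--414.
\bibitem{Ignat} R. Ignat, A short proof of the $\mathcal C^{1,1}$ regularity for the eikonal equation, arXiv:2409.05204 (2024).
\bibitem{LT} T.~M. L\^e, S. Tapia-Garc\'ia, Sharp regularity results for eikonal equations in Banach spaces, arXiv:2609.20145 (2026).
\bibitem{DL} R.~A. DeVore, G.~G. Lorentz, \emph{Constructive Approximation}, Springer, 1993.
\end{thebibliography}

\end{document}
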